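# PULLING THE WEIGHTED CENTER WITHOUT A REGULARITY ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao [7] adds the objective of a linear program with two-sided constraints to the system as one more constraint, and lets its upper bound $u_0$ go to infinity. His main theorem says that the limit points of the Liao–Todd weighted centers lie on the boundary of the feasible set, and that the regular ones are optimal. We give a short, self-contained proof that all of them are optimal, which answers the question left open in [7]. As there, the constraint matrix has full rank, the objective is nonzero, its lower bound is fixed, and the enlarged system has an interior point. The proof consists in showing that the center maximizes a sum of square roots, and dividing that sum by $\sqrt{u_0}$. Under the same assumptions we also show that the centers converge to a single solution and that the objective gap is $O(1/u_0)$. An example attains this order.

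**Key words.** linear programming, weighted center, pulling technique, degeneracy.

## 1 Introduction

The problem studied here is

$$\max\ c^Tx \quad\text{subject to}\quad l\le A^Tx\le u, \tag{LP}$$

where $A=[a_1,\dots,a_m]$ is an $n\times m$ matrix of rank $n$, $l<u$ and $c\ne0$. The rank condition makes the feasible set $P$ compact. We write $z^*$ for the optimal value and $S$ for the set of solutions.

Put $a_0:=c$ and append a constraint on the objective, which gives the system

$$l_i\le a_i^Tx\le u_i,\qquad i=0,1,\dots,m. \tag{FP}$$

Its data are denoted by $A_F=[c,A]$, $l_F$, $u_F$ and $r_F:=\frac12(l_F+u_F)$, and its feasible set by $P_F$. By $\mathrm{int}(P_F)$ we mean the set of points satisfying all these inequalities strictly.¹ The bound $l_0$ is fixed throughout, while $u_0$ grows.

For weights $d=(d_0,\dots,d_m)>0$ and $D:=\mathrm{diag}(d)$, let

$$
\begin{aligned}
x_c(d)&:=(A_FDA_F^T)^{-1}A_FDr_F,\\
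f(d)&:=x_c(d)^TA_FDA_F^Tx_c(d)-l_F^TDu_F,\\
F(d)&:=f(d)+\sum_{i=0}^m \frac1{d_i}.
\end{aligned}
$$

The weighted center of (FP), of the second kind introduced by Liao and Todd [8], is $x_c(d^*)$, where $d^*$ minimizes $F$. (A zero weight makes $F$ infinite, so only positive weights matter.) We denote this center by $x(u_0)$.

Liao [7, Theorem 2.3] proves the following, assuming that $\mathrm{int}(P_F)\neq\emptyset$ and $l_0<\min\{c^Tx:x\in P\}$. Each limit point of $x(u_0)$ as $u_0\to\infty$ lies on the boundary of $P$, and it solves (LP) if it is *regular*, that is, if the vectors $a_i$ of the constraints of (LP) active there are linearly independent. He asks whether regularity can be dropped.

Liao's proof is the only earlier one we know. It first obtains the boundary statement by contradiction. For optimality, it proves that $F$ is affinely invariant and uses regularity to turn the active constraints into bounds on the variables. It then expands $(A_FDA_F^T)^{-1}$ by the Sherman–Morrison formula, computes the limits of the resulting block matrices, and reads off from them that the limit point solves a relaxation of (LP). Our proof compares the values of one scalar function at two points. It needs no active sets, changes of coordinates or limits of matrices.

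The ingredients have earlier sources. The quadratic function in (1) below underlies the representation of ellipsoids by Burrell and Todd [4]. According to [7], the existence and uniqueness of $d^*$ and the strict feasibility of the center are due to Liao and Todd [8]. Equation (3) is also the starting point of Liao's proof. We reprove all these facts. Writing a square root as a minimum over a weight is a standard device in reweighted least squares; see Bach et al. [2, Section 5]. Comparing a penalized maximizer with a true solution is the classical argument for penalty and barrier methods (Fiacco and McCormick [5]), and Barbara [3] uses fractional powers of the slacks as penalties in linear programming. Our contribution is to apply these ideas to the pulling technique. We have not seen the text of [8], and claim no priority for the description of the center in Lemma 2.1.

Section 2 contains the whole proof of Liao's theorem, without regularity and without the condition $l_0<\min\{c^Tx:x\in P\}$. In section 3 we identify the limit and bound the objective gap. Section 4 works out a degenerate example.

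¹ This is the topological interior, except when some $a_i=0$ has $l_i=0$ or $u_i=0$. In that case $F$ depends on $d_i$ only through $1/d_i$, so it has no minimizer and the center is undefined.

## 2 The pulling theorem

Let

$$s_i(x):=(a_i^Tx-l_i)(u_i-a_i^Tx),\qquad i=0,1,\dots,m.$$

The $i$-th constraint holds exactly when $s_i(x)\ge0$, and it holds strictly exactly when $s_i(x)>0$. For $x\in P_F$ put

$$\Phi(x):=\sum_{i=0}^m\sqrt{s_i(x)}.$$

We first describe the center without the weights.

**Lemma 2.1** *If $\mathrm{int}(P_F)\ne\emptyset$, then $F$ has a unique minimizer $d^*$. The center $x_c(d^*)$ lies in $\mathrm{int}(P_F)$ and maximizes $\Phi$ over $P_F$.*

**Proof.** For $d>0$, the function

$$Q(d,x):=\sum_{i=0}^m d_is_i(x)=-x^TA_FDA_F^Tx+2x^TA_FDr_F-l_F^TDu_F \tag{1}$$

is a concave quadratic in $x$. Its gradient in $x$ vanishes at $x_c(d)$, so its maximum is $Q(d,x_c(d))=f(d)$. Together with the arithmetic–geometric mean inequality, this gives

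$$F(d)\ \ge\ \sum_{i=0}^m\Big(d_is_i(y)+\frac1{d_i}\Big)\ \ge\ 2\Phi(y)\qquad\text{for all } d>0,\ y\in P_F. \tag{2}$$

For $y\in\mathrm{int}(P_F)$, the middle expression tends to infinity when any $d_i$ tends to $0$ or $\infty$. Hence the smooth function $F$ has a minimizer $d^*>0$. Let $x:=x_c(d^*)$.

Differentiate $f(d)=Q(d,x_c(d))$ by the chain rule. Since $\nabla_xQ$ vanishes at $x_c(d)$, we get $\partial f/\partial d_i=s_i(x_c(d))$. Thus $\nabla F(d^*)=0$ reads

$$s_i(x)=\frac1{(d_i^*)^2},\qquad i=0,1,\dots,m. \tag{3}$$

Consequently $x\in\mathrm{int}(P_F)$ and

$$F(d^*)=\sum_{i=0}^m\Big(d_i^*s_i(x)+\frac1{d_i^*}\Big)=2\Phi(x).$$

Now (2) with $d=d^*$ shows that $x$ maximizes $\Phi$. Finally, any minimizer $d$ gives equality throughout (2) for $y=x$, which forces $d_i=s_i(x)^{-1/2}=d_i^*$. □

Only one term of $\Phi$ depends on $u_0$. Indeed $\Phi=\sqrt{s_0}+G$, where

$$G(x):=\sum_{i=1}^m\sqrt{s_i(x)}$$

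is a fixed nonnegative continuous function on the compact set $P$. This leads directly to the main result.

**Theorem 2.2** *Let $c\neq0$, let $l_0$ be fixed, and assume that $\mathrm{int}(P_F)\ne\emptyset$ for some $u_0$, and hence for all larger $u_0$. Then every limit point of $x(u_0)$ as $u_0\to\infty$ solves (LP) and lies on the boundary of $P$.*

**Proof.** Let $y$ solve (LP). The hypothesis gives $l_0<z^*$, so $y\in P_F$ for large $u_0$. By Lemma 2.1, the center $x=x(u_0)$ lies in $P$ and satisfies $\sqrt{s_0(y)}\le\Phi(y)\le\Phi(x)$. That is,

$$\sqrt{(z^*-l_0)(u_0-z^*)}\ \le\ \sqrt{(c^Tx-l_0)(u_0-c^Tx)}+G(x).$$

Divide by $\sqrt{u_0}$, and let $u_0\to\infty$ along a sequence for which $x(u_0)\to x^*$. Since $G$ is bounded on $P$,

$$\sqrt{z^*-l_0}\ \le\ \sqrt{c^Tx^*-l_0}.$$

As $x^*\in P$, it solves (LP). A nonzero linear function has no maximum at an interior point, so $x^*$ is on the boundary of $P$. □

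This contains both assertions of [7, Theorem 2.3]. It also allows $l_0$ to cut off part of $P$. That is the situation in the algorithms of [7], where $l_0$ is the objective value at an earlier center.

## 3 The limit and the rate

Two refinements come from keeping the term $G(y)$ that we discarded above. For $y\in S$ and $u_0>z^*$, Lemma 2.1 gives

$$\sqrt{s_0(y)}-\sqrt{s_0(x(u_0))}\ \le\ G(x(u_0))-G(y). \tag{4}$$

The first refinement is an analogue of the convergence of logarithmic barrier trajectories to a center of the optimal face; see Adler and Monteiro [1].

**Theorem 3.1** *Under the assumptions of Theorem 2.2, $G$ has a unique maximizer $\bar x$ on $S$, and $x(u_0)\to\bar x$ as $u_0\to\infty$.*

**Proof.** The graph of $t\mapsto\sqrt{(t-l_i)(u_i-t)}$ on $[l_i,u_i]$ is a semicircle, so this function is strictly concave. Since $x\mapsto A^Tx$ is injective, $G$ is strictly concave on $P$. It therefore has a unique maximizer $\bar x$ on the compact convex set $S$.

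For $u_0\ge2z^*-l_0$, the function $(t-l_0)(u_0-t)$ increases on $[l_0,z^*]$, so $s_0(x(u_0))\le s_0(\bar x)$. Then (4) gives $G(x(u_0))\ge G(\bar x)$. Any limit point $x^*$ thus has $G(x^*)\ge G(\bar x)$, and it belongs to $S$ by Theorem 2.2. Hence $x^*=\bar x$, and convergence follows from the compactness of $P$. □

For the second refinement, let $W:=\sum_{i=1}^m(u_i-l_i)$, and let $\gamma>0$ be the smallest value of $z^*-c^Tv$ over the nonoptimal vertices $v$ of $P$. Such vertices exist because $c\ne0$ and $P$ has an interior point. The first step below is an elementary substitute for the error bound of Hoffman [6].

**Theorem 3.2** *Under the assumptions of Theorem 2.2, if $u_0-l_0\ge4(z^*-l_0)$, then*

$$z^*-c^Tx(u_0)\ \le\ \frac{16\,W^2(z^*-l_0)}{\gamma\,(u_0-l_0)}.$$

**Proof.** Put $x:=x(u_0)$, $\delta:=z^*-c^Tx$, $U:=u_0-l_0$ and $Z:=z^*-l_0$. Write $x$ as a convex combination of the vertices of $P$, and let $\theta$ be the total weight of the nonoptimal ones. Then $\theta\le\delta/\gamma$, and $x=(1-\theta)y+\theta w$ for some $y\in S$ and $w\in P$. For every $i$,

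$$s_i(x)-s_i(y)=a_i^T(x-y)\cdot(u_i+l_i-a_i^Tx-a_i^Ty). \tag{5}$$

For $i\ge1$, the two factors are at most $\theta(u_i-l_i)$ and $u_i-l_i$ in absolute value. Hence $\sqrt{s_i(x)}\le\sqrt{s_i(y)}+\sqrt\theta\,(u_i-l_i)$, and summing gives

$$G(x)-G(y)\le W\sqrt{\delta/\gamma}.$$

For $i=0$, (5) gives $s_0(y)-s_0(x)=\delta(U-2Z+\delta)\ge\delta U/2$. Moreover $s_0(x)\le s_0(y)\le ZU$, so

$$\sqrt{s_0(y)}-\sqrt{s_0(x)}=\frac{s_0(y)-s_0(x)}{\sqrt{s_0(y)}+\sqrt{s_0(x)}}\ \ge\ \frac\delta4\sqrt{\frac UZ}.$$

Substituting the last two displays into (4) and squaring yields $\delta\le16W^2Z/(\gamma U)$. □

## 4 A degenerate example

Consider maximizing $2x_1$ subject to $-1\le x_1\le1$ and $-1\le x_2\le1$, with the first constraint listed twice. The solution set is the edge $x_1=1$. None of its points is regular, so the optimality assertion of [7] does not apply.

Take $l_0=-4$ and $u_0>2$, and write $t=2x_1$. By the Cauchy–Schwarz inequality,

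$$\Phi(x)=\sqrt{(t+4)(u_0-t)}+\sqrt{(2-t)(2+t)}+\sqrt{1-x_2^2}\ \le\ \sqrt{6(u_0+2)}+1.$$

Equality holds exactly when $x_2=0$ and $(t+4)(2+t)=(2-t)(u_0-t)$. Lemma 2.1 therefore gives

$$x(u_0)=\Big(\frac{u_0-4}{u_0+8},\ 0\Big)^T,\qquad z^*-c^Tx(u_0)=\frac{24}{u_0+8}.$$

The centers converge to the midpoint of the optimal edge, and the order $1/u_0$ in Theorem 3.2 cannot be improved.

## 5 Conclusions

The weighted center maximizes $\sqrt{s_0}+G$. Raising $u_0$ magnifies the first term and leaves the second unchanged, so pulling acts as a penalty method and degeneracy does not affect its convergence. When $A$ has full rank, $c\neq0$, $l_0$ is fixed and (FP) has an interior point, the centers converge to a solution of (LP) with objective gap $O(1/u_0)$. These results concern exact centers; we have not analyzed the approximate centers computed by the algorithms of [7].
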